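# Global Optimization by Pure Exploitation in Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithms that optimize a noisy function drawn from a Gaussian Process add an exploration bonus to the posterior mean, to avoid being trapped at a local maximum. We determine when this is necessary. On the circle, consider the algorithm that in round $t$ pulls the point with the largest posterior mean in a randomly rotated grid of $\tau_t$ points. Suppose that the kernel is quasi-analytic, as the squared exponential is, and that $\tau_t$ is proportional to $t$. We prove that the algorithm almost surely learns the entire function and converges to its global maximizer. The total posterior mean that it gives up is finite and can be made arbitrarily small. Every other power $\tau_t\asymp t^a$ with $a>0$ incurs linear regret with positive probability. Slowing the growth to $t^{1/4}$ after a finite time gives regret $T^{1/2+o(1)}$ with any prescribed probability below one. For Matérn kernels, in contrast, every algorithm with a bounded bonus fails. For kernels with a regular spectrum, the Denjoy–Carleman condition separates the two behaviors exactly.

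## KEYWORDS

Gaussian Process; Multi-armed Bandit; Greedy Algorithm; Quasi-analytic Functions

## 1 INTRODUCTION

A seller who tunes a price, or an advertiser who tunes a budget, optimizes an unknown function from noisy evaluations and pays for every evaluation made at a poor point. When the function is modeled as a Gaussian Process (GP), the standard algorithms maximize the posterior mean plus a bonus that sends the learner to unfamiliar regions [20]. Without a bonus, one expects the learner to settle on the first hill it finds.

Nuara et al. [16] start from the observation that a pull is informative about the whole function. They build the DAGP-UCB algorithm on it, and they state a regret bound of order $\sqrt{\gamma_T T}$, with $\gamma_T$ the maximum information gain, for a whole family of algorithms. The family includes the algorithm with no bonus, which on continuous domains they run on a grid with order $t^2$ points per axis. That bound is incorrect (see Section 2), but it raises a basic question. Can the information that pulls near the apparent optimum carry about the rest of the function replace exploration?

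We show that it can, and we identify the kernels for which it does. Our contributions are the following:

- for quasi-analytic kernels on the circle, pure exploitation on grids of size proportional to $t$ converges almost surely to the global maximizer, with no initial design (Theorem 2);
- no other positive power of $t$ has this property, whether the grid is coarser or finer (Theorem 3);
- a two-regime grid attains the optimal regret exponent $1/2$ with probability $1-\delta$ (Theorem 4);
- for kernels that admit bump functions, including every Matérn kernel, no algorithm with a bounded bonus is no-regret (Theorem 1). Under a regularity condition on the spectrum, these are exactly the kernels that are not quasi-analytic (Proposition 1).

The mechanism is indirect. Rounding errors of size $1/t$ are square-summable, so by themselves they cannot even reveal the slope of the function. However, a greedy learner stalls: it pulls almost the same arm for a long time and averages out the noise there. Its own updates amplify the rounding errors, and every stall ends because $\sum_t 1/t$ diverges. The divergence is so slow that the stalls act as noise-free evaluations at points with an accumulation point. Such evaluations determine an analytic function. A coarser grid ends the stalls too early, and a finer one may never end them.

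## 2 RELATED WORKS

A first line of work bounds the regret of optimistic algorithms. Srinivas et al. [20] prove $\tilde O(\sqrt{\gamma_T T})$ for GP-UCB. Scarlett [18] shows that $1/2$ is the optimal exponent in one dimension, and Iwazaki [10] shows that GP-UCB attains it for smooth kernels. These algorithms explore the whole domain deliberately.

The extension to arbitrary bonuses in [16, Theorems 1 and 2] bounds a sum of *maximal* posterior variances by the information gain. That step is valid only for the variances of the pulled arms. For a counterexample, take two independent arms with centered priors. The greedy algorithm keeps its first arm as long as the observations have a positive sum. With positive probability this lasts forever although the other arm is better.

A second line studies greedy learning. Its failure is established in control and pricing [8, 15], in social learning [3], and in structured bandits [19], while diverse contexts can make it succeed [4]. The usual remedy in pricing is a perturbation whose squares have a divergent sum [8, 12, 23]. In GP optimization, greedy steps are mixed with exploratory pulls over the whole domain [7, 13].

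The posterior mean given up by a policy is also the payment needed to make myopic users follow it [9]. For finitely many arms, order-optimal algorithms pay order $\log T$ [24]. For Lipschitz functions of one variable, Chakraborty et al. [6] obtain regret and payments of $\tilde O(T^{2/3})$. For our priors, Theorem 4 approaches that regret exponent with finite total payments.

The closest idea to ours is due to Aghion et al. [2]. They show that local experiments lead to the global optimum of an analytic payoff observed *without noise*, and we follow them in analyzing limit beliefs. The role of bump functions in the consistency of GP optimization goes back to Vazquez and Bect [22]. Without noise, an arbitrarily small experiment is fully informative. With noise, its information is proportional to its cost, and this is the obstacle we overcome. We know of no earlier proof that a noisy GP bandit can be solved globally, almost surely, with finite total payments.

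## 3 PROBLEM STATEMENT

The domain is the circle $\mathcal D=\mathbb R/2\pi\mathbb Z$, which has no boundary at which a greedy learner could be trapped. In round $t=1,2,\dots$ a policy pulls $x_t$ and observes $f(x_t)$ plus independent Gaussian noise. We rescale $f$ so that the noise has variance one. The regret is
$$R_T=\sum_{t\le T}\big(\max f-f(x_t)\big).$$
A policy is *no-regret* if $R_T/T\to0$ almost surely (a.s.). It *fails* if $\liminf R_T/T\ge1$ with positive probability. The letters $c,C$ denote positive constants that do not depend on the round. In pathwise estimates they may depend on the run.

**Gaussian Process.** The function $f$ is a centered GP with continuous paths and kernel
$$k(x,x')=\sum_{n\in\mathbb Z}\kappa_ne^{in(x-x')},\qquad \kappa_n=\kappa_{-n}>0 .$$
Its reproducing kernel Hilbert space $\mathcal H$ has norm $\|\psi\|_{\mathcal H}^2=\sum_n|\hat\psi_n|^2/\kappa_n$ and contains all trigonometric polynomials.

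Let $\mathcal F_t$ be the history *before* round $t$. We write $\mathbb P_t,\mathbb E_t,\mathrm{sd}_t$ for conditioning on it, and $\mu_t,k_t,\sigma_t^2$ for the posterior mean, covariance and variance. The update is
$$\mu_{t+1}=\mu_t+\xi_t\phi_t,\qquad k_{t+1}=k_t-\phi_t\otimes\phi_t,\qquad \phi_t=\frac{k_t(\cdot,x_t)}{\sqrt{1+\sigma_t^2(x_t)}},\tag{1}$$
where $\xi_t$ is standard normal given $\mathcal F_t$ and $x_t$. The squared Hilbert norm associated with $k_t$ is
$$Q_t(\psi)=\|\psi\|_{\mathcal H}^2+\sum_{i<t}\psi(x_i)^2 .$$
Hence, for every derivative that $f$ has,
$$\mathrm{sd}_t[f^{(j)}(x)]=\sup\{\psi^{(j)}(x):Q_t(\psi)\le1\}.\tag{2}$$
We write $v_t(x)=\mathrm{sd}_t[f'(x)]^2$, regarded as a function of $x$.

**Definition 1 (Bonus).** *The bonus of round $t$ is $b_t=\max\mu_t-\mu_t(x_t)$. It is the least amount that must be added to the posterior mean at $x_t$ to make $x_t$ a maximizer.*

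**Definition 2 (Kernel Classes).** *The kernel is* quasi-analytic *if $\kappa_n$ decays faster than every power and no nonzero $\psi\in\mathcal H$ vanishes to infinite order at a point. It is* local *if every nonempty open set supports a nonzero $\psi\in\mathcal H$.*

**Proposition 1.** *Let $\kappa_n=e^{-\omega(|n|)}$ for $n\neq0$, where $s\mapsto\omega(e^s)$ is nondecreasing and convex on $[0,\infty)$. If $\sum_{n\ge1}\omega(n)/n^2=\infty$, the kernel is quasi-analytic. Otherwise it is local.*

*Proof.* Suppose that the sum diverges. Convexity forces $\omega(r)/\log r\to\infty$, so $M_j=\sup_{r\ge1}r^je^{-\omega(r)/2}$ is finite and log-convex. Every $\psi\in\mathcal H$ has $\|\psi^{(j)}\|_{L^2}=O(M_j)$. By the Denjoy–Carleman theorem [11, Section V.2], such a $\psi\ne0$ has no zero of infinite order provided that
$$\int_1^\infty r^{-2}\log\sup_j(r^j/M_j)\,dr=\infty .$$
Let $j$ be the integer part of a slope of $\omega(e^s)/2$ at $s=\log r$. Then $r^j/M_j\ge e^{\omega(r)/2}/r$, so the integral diverges.

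If the sum converges, the Paley–Wiener construction [14, Chapter IV] gives nonzero functions with arbitrarily short support and Fourier transform $O(e^{-\omega(|r|)})$. They belong to $\mathcal H$. □

Thus the periodized squared exponential kernel is quasi-analytic and every periodized Matérn kernel is local. For $\kappa_n=e^{-|n|^s}$ the kernel is quasi-analytic exactly when $s\ge1$.

**Smoothness.** For a quasi-analytic kernel and any policy we use three facts.

- **(F1)** $\mathbb E\|f\|_{C^j}<\infty$ for all $j$. A.s., $f$ has finitely many critical points, all nondegenerate and with distinct values. This follows from [1, Lemma 11.2.10], by which a smooth field from $\mathbb R^m$ to $\mathbb R^{m+1}$ with locally bounded densities a.s. misses zero. Apply it to $(f',f'')$ and to $(f'(x),f'(x'),f(x)-f(x'))$ for $x\ne x'$. We write $x^*$ for the maximizer.
- **(F2)** $\sum_t\|\phi_t\|_{C^j}^2$ is bounded by a deterministic constant. Indeed, (1) gives $\sum_t\phi_t^{(i)}(x)^2\le\mathrm{Var}\,f^{(i)}(x)$. Integrate over $x$ for $i\le j+1$ and use the Sobolev inequality.
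- **(F3)** A.s., $\sum_{t\le T}\mathbb E_t\sigma_t^2(x_t)\le T^{o(1)}$. Indeed, $\sum_{t\le T}\sigma_t^2(x_t)\le C\gamma_T$ [20], and $\gamma_T\le C(N\log T+T\sum_{|n|>N}\kappa_n)$ for every $N\ge1$ [21]. So the expectation is $T^{o(1)}$. Apply Markov's inequality and Borel–Cantelli along powers of two.

## 4 ALGORITHMS WITH A BOUNDED BONUS

The long-run behavior of a policy is governed by the space of functions that its pulls never detect:
$$\mathcal N=\Big\{\psi\in\mathcal H:\sum_t\psi(x_t)^2<\infty\Big\}.$$

**Lemma 1.** *For every policy, a.s. $\mu_t\to\mu_\infty$ uniformly and $k_t\to k_\infty$. For quasi-analytic kernels, all derivatives converge uniformly. Formula (2) holds for $t=\infty$, and $f^{(j)}=\mu_\infty^{(j)}$ wherever $\mathrm{sd}_\infty[f^{(j)}]$ vanishes. Moreover:*

*(a) a.s., if $\mathcal N=\{0\}$ and $b_t\to0$, then $\mu_\infty=f$ and $f(x_t)\to\max f$;*

*(b) if $\mathbb P(\mathcal N\ne\{0\})>0$, the policy fails.*

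*Proof.* The convergence follows from martingale convergence in $C^j$, from (1) and from (F2). Passing to the limit in conditional characteristic functions shows that, given $\mathcal F_\infty$, $f$ is a GP with mean $\mu_\infty$ and covariance $k_\infty$. So $f^{(j)}=\mu^{(j)}_\infty$ on a countable dense subset of the zero set of $\mathrm{sd}_\infty[f^{(j)}]$, and by continuity on all of it. The sets $\{Q_t\le1\}$ are nested and weakly compact, which gives (2) in the limit. Claim (a) follows.

Every $\psi\in\mathcal N$ vanishes at each limit point of $(x_t)$. Hence $f=\mu_\infty$ at these points, and $\limsup f(x_t)\le\max\mu_\infty$. If $\mathcal N\neq\{0\}$, then $\sigma_\infty(x)>0$ at some rational $x$. Given $\mathcal F_\infty$, the event $f(x)\ge\max\mu_\infty+1$ then has positive probability, which proves (b). □

**Theorem 1.** *Let the kernel be local and let $b$ be a constant. Every policy with $\limsup b_t\le b$ a.s. fails.*

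*Proof.* After the first observation $y_1$, we have $\mu_2=y_1k(\cdot,x_1)/(1+k(x_1,x_1))$. The number $C_0=\mathbb E_2\|f-\mu_2\|_\infty$ depends on neither $x_1$ nor $y_1$. By Doob's inequality, $\sup_{t\ge2}\|\mu_t-\mu_2\|_\infty\le2C_0$ with conditional probability at least $1/2$.

Let $J$ be the set of points at distance at least one from $x_1$. Since all $\kappa_n$ are positive, $\max_Jk(\cdot,x_1)<k(x_1,x_1)$. If $y_1$ is large enough, then on the above event every pull in $J$ has bonus at least $b+1$. So with positive probability $J$ is pulled finitely often. In that case $\mathcal N$ contains a nonzero function supported in $J$, and Lemma 1(b) applies. □

## 5 THE GRID-GREEDY ALGORITHM

From now on the kernel is quasi-analytic. Algorithm 1 is the member of the family in [16] that has no exploration term, run on rotated grids.

**Algorithm 1** Grid-Greedy

```
Input: GP prior, nondecreasing grid sizes τ_t → ∞
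for t = 1, 2, ... do
    D_t ← τ_t evenly spaced points, rotated uniformly at random
    Pull x_t ∈ argmax { μ_t(x) : x ∈ D_t }
    Observe the reward and update the posterior
```

Ties are broken by any fixed measurable rule. Write $\epsilon_t=2\pi/\tau_t$ for the mesh. The only bonus is the rounding loss $b_t\le\|\mu_t''\|_\infty\epsilon_t^2/8$.

**Theorem 2.** *Let $\tau_t=\lceil Lt\rceil$ for any $L>0$. Then a.s. $\mu_t\to f$ uniformly and $x_t\to x^*$. In particular, Grid-Greedy is no-regret. Its total bonus satisfies $\mathbb E\sum_{t=1}^\infty b_t\le C/L^2$, where $C$ depends only on the kernel.*

Section 5.1 shows that the pulls converge to a local maximizer. Section 5.2 determines how fast. Section 5.3 deduces that the convergence is slow enough to reveal all of $f$. All auxiliary arcs have rational endpoints and all auxiliary parameters are rational, so it suffices to prove each almost sure claim for one fixed choice of them.

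### 5.1 Convergence to a Local Maximizer

**Definition 3 (Regular Run).** *A run is* regular *if $x_t$ converges to a point $z$ with $\mu_\infty''(z)<0$ and $\mathrm{sd}_\infty[f^{(j)}(z)]=0$ for $j=0,1,2$.*

On a regular run, $z$ maximizes $\mu_\infty$, so $f'(z)=0$ and $f''(z)<0$. By Lemma 1(a) and (F1), a run of Grid-Greedy with $\mathcal N=\{0\}$ is regular.

**Lemma 2.** *If $\sum_t\epsilon_t=\infty$, the run is a.s. regular.*

*Proof.* We may assume that $\mathcal N$ contains a nonzero function. Its zeros have finite order and are therefore isolated. So the set $Z$ of limit points of $(x_t)$ is finite, and for some integer $r\geq1$,
$$\sum_t\mathrm{dist}(x_t,Z)^{2r}<\infty.\tag{3}$$
Every $z\in Z$ has $\sigma_\infty(z)=0$ and $f(z)=\mu_\infty(z)=\max\mu_\infty$.

*Step 1: some $z\in Z$ has $v_\infty(z)=0$.* The argument is a discrete version of Tanaka's formula for local time. Fix an arc $I$ and integers $M,t_1$. Call round $t$ *good* if

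- $\|\mu_t\|_{C^2}\le M$;
- $\partial_1\partial_2k_t\ge1/M$ on $I\times I$ and $(\sigma_t^2)''\ge1/M$ on $I$;
- $(\sigma_t^2)'$ vanishes at a point $\bar x_t\in I$.

Let $\bar t$ be the first round from $t_1$ on that is not good. For $t_1\le t<\bar t$ put
$$X_t=\mu_t'(\bar x_t),\qquad X_t^+=X_t+\xi_t\phi_t'(\bar x_t),\qquad h_t(y)=\int_0^{|y|}\arctan(s/\epsilon_t)\,ds .$$
The function $h_t$ is convex and $\frac\pi2$-Lipschitz, and $0\le h_t\le h_{t+1}$.

By (1), $(\sigma_{t+1}^2)'(\bar x_t)=-2\phi_t(\bar x_t)\phi_t'(\bar x_t)$. So if round $t+1$ is also good,
$$|X_{t+1}-X_t^+|\le M|\bar x_{t+1}-\bar x_t|\le2M^2\|\phi_t\|_{C^1}^2 .$$
Telescoping and using (F2), for every $n$ we obtain
$$\mathbb E\sum_{t_1\le t<\bar t\wedge n}\big(h_t(X_t^+)-h_t(X_t)\big)\le C+\frac\pi2\,\mathbb E\sup_t|\xi_t|\|\phi_t\|_{C^1}\le C'.\tag{4}$$
By convexity, each summand has a nonnegative expectation over $\xi_t$.

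Suppose that $\mathbb P_t(x_t\in I)\ge1/M$. With conditional probability at least $1/(2M)$, $x_t\in I$ and no grid point is within $\epsilon_t/(4M)$ of $\bar x_t$. Consider this event. Since $x_t$ is at least as good as its two grid neighbors, $\mu_t'$ vanishes within $\epsilon_t$ of $x_t$. Therefore
$$W:=\sqrt{X_t^2+\epsilon_t^2}\le C|x_t-\bar x_t|.$$
Moreover $\partial_1k_t(\bar x_t,\bar x_t)=0$, so $|\partial_1k_t(\bar x_t,x_t)|\ge|x_t-\bar x_t|/M$. It follows that $|\phi_t'(\bar x_t)|\ge cW$. Within distance $W$ of $X_t$ we have $h_t''\ge\epsilon_t/(4W^2)$. Hence the summand in (4) has conditional expectation at least $c\epsilon_t$, and a.s.
$$\sum_{t_1\le t<\bar t}\epsilon_t\,\mathbf 1\{\mathbb P_t(x_t\in I)\ge1/M\}<\infty.\tag{5}$$

Now suppose that $v_\infty(z)>0$ for all $z\in Z$. Then $(\sigma_\infty^2)'(z)=0$ and $(\sigma_\infty^2)''(z)=2v_\infty(z)>0$. So each $z$ is interior to an arc $I_z$ for which, with $M\ge2|Z|$ large, all late rounds are good. Only finitely many pulls lie outside these arcs. By the conditional Borel–Cantelli lemma, in every late round some $z$ has $\mathbb P_t(x_t\in I_z)\ge1/M$. Then (5) contradicts $\sum\epsilon_t=\infty$.

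Fix $z\in Z$ with $v_\infty(z)=0$, so that $f'(z)=0$. The remaining steps rule out estimates that are more accurate than the posterior allows. They use two elementary facts.

- (i) If $\mathbb P(|Y_t|\le\eta)\le\eta$ for all $t$ and $\eta>0$, then $\mathbb P(Y_t\to0)=0$.
- (ii) If $\sum_i|e_i|^p<\infty$ with $p>1$, then $\frac1n\sum_{i\le n}|e_i|=o(n^{-1/p})$.

*Step 2: $\mathrm{sd}_\infty[f''(z)]=0$.* Let $I$ be a small arc around $z$. Let $n_t$ be the number of pulls in $I$ before round $t$, and $\hat x_t$ their average. If the claim fails, some $\psi\in\mathcal N$ has a zero of order exactly two at $z$. Hence $\sum_{x_t\in I}(x_t-z)^4<\infty$, and (ii) gives $f'(\hat x_t)=o(n_t^{-1/4})$.

Take a trigonometric polynomial $\chi$ with a simple zero at $z$ and zeros of order at least $r$ on $Z\setminus\{z\}$. By (3) and Cauchy–Schwarz, $Q_t(\chi)\le C\sqrt{n_t}$. By (2), $v_t(\hat x_t)\ge c/\sqrt{n_t}$. Thus $Y_t=f'(\hat x_t)/\sqrt{v_t(\hat x_t)}\to0$. For fixed $I$, however, $Y_t$ is Gaussian with unit variance given $\mathcal F_t$. By (i), this event is null.

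Consequently $f''(z)=\mu''_\infty(z)\le0$, and (F1) makes the inequality strict.

*Step 3: $Z=\{z\}$.* Let $z'\ne z$ belong to $Z$. Since $f(z')=f(z)$, the point $z'$ is not critical for $f$ by (F1), so $v_\infty(z')>0$. Some $\psi\in\mathcal N$ therefore has a simple zero at $z'$. For a small arc $I'$ around $z'$, this gives $\sum_{x_t\in I'}(x_t-z')^2<\infty$. Define $n_t'$ and $\hat x_t'$ for $I'$ as before, and shrink $I$ so that $\max_If=f(z)$. By (ii),
$$f(\hat x'_t)-\max_If=o\big((n_t')^{-1/2}\big).$$

Let $\chi_t$ minimize $Q_t$ among the functions that are at least $2$ on $I'$ and at most $1$ on $I$. Take a trigonometric polynomial that equals $3$ at $z'$ and has zeros of order at least $r$ on $Z\setminus\{z'\}$. For small arcs it is a competitor, so $Q_t(\chi_t)\le Cn_t'$. Therefore
$$Y_t=\sqrt{Q_t(\chi_t)}\,\Big(f(\hat x'_t)-\max_If\Big)\to0 .$$

For fixed arcs and given $\mathcal F_t$, we can write $f=f^\perp+\xi\chi_t/\sqrt{Q_t(\chi_t)}$, with $\xi$ standard normal and independent of $f^\perp$. As a function of $\xi$, $Y_t$ increases with slope at least one. So (i) applies, and this event is null too. □

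### 5.2 The Speed of Convergence

On a regular run define
$$\alpha=\liminf_{t\to\infty}\frac{\log(1/v_t(z))}{\log t},\qquad S_t=1+\sum_{i<t}|x_i-z|^2 .$$
Using the test functions $1$ and $\sin(\cdot-x)$ in (2) gives
$$\sigma_t^2(x)\ge\frac1{t+1/\kappa_0},\qquad v_t(x)\ge\frac ct,\qquad v_t(z)\ge\frac c{S_t}.\tag{6}$$
In particular, $0\le\alpha\le1$.

**Lemma 3.** *Let $\tau_t\asymp t^a$ with $a>0$. A.s., on a regular run:*

*(a) $|x_t-z|^2\le t^{-\min\{\alpha,2a\}+o(1)}$ and $\limsup\log S_t/\log t\ge1-\alpha$;*

*(b) if $a\ge1/4$, then $\alpha\le2(1-a)/3$;*

*(c) if $a<1$, then $\alpha\ge\min\{2a,\,2(1-a)/3\}$.*

*Proof.* There are an arc $I$ around $z$ and integers $M,t_1$ such that, for $t\ge t_1$, we have $x_t\in I$ and $1/M\le-\mu_t''\le M$ on $I$. The run coincides with that of the policy which, from round $t_1$ on, pulls the best grid point in $I$. There are countably many such policies, so we may analyze a fixed one.

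Let $g_t$ maximize $\mu_t$ on $I$. Call a round *centered* if the above curvature bounds hold and $g_t$ is farther than $\epsilon_t$ from the ends of $I$. On our run $g_t\to z$, and all late rounds are centered. In a centered round, the best grid point is the one in the superlevel set of $\mu_t|_I$ that has length $\epsilon_t$. So, given $\mathcal F_t$, the offset $u_t=x_t-g_t$ is uniform on an interval of length $\epsilon_t$ containing zero. Put
$$v_t=v_t(g_t),\qquad s_t=\max_{|u|\le\epsilon_t}\sigma_t(g_t+u),\qquad\Theta_t=s_t^2+v_t^2 .$$
All three tend to zero.

*Step 1: first estimates.* A.s., for large $t$ and all $x$,
$$|f'(x)-\mu_t'(x)|\le2\log t\,\sqrt{v_t(x)}.$$
This follows from a union bound on a grid of mesh $1/t$, the uniform Lipschitz continuity of $f'-\mu_t'$ and $\sqrt{v_t(\cdot)}$, and (6). Applying it at $g_t$ and at $z$ gives
$$|g_t-z|^2\le C\log^2t\cdot\min\{v_t,v_t(z)\},\qquad \frac c{\log^2t}\le\frac{v_t}{v_t(z)}\le C\log^2t.\tag{7}$$
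This proves the first part of (a).

Let $\hat x_t$ be the average of the earlier pulls in $I$. Gaussian anti-concentration and Borel–Cantelli give $\sqrt{v_t(\hat x_t)}\le\log^2t\,|f'(\hat x_t)|$ for all large powers of two $t$. For these $t$,
$$v_t(z)\le C\log^4t\,|\hat x_t-z|^2\le C\log^4t\,S_t/t .$$
Since $v_t(z)$ is nonincreasing, the lower limit defining $\alpha$ is unchanged along powers of two. This proves the second part of (a).

By (6) and (a), $\alpha\le1-\min\{\alpha,2a\}$. So $\alpha\le1/2$ whenever $a\ge1/4$, which proves (b) for $a=1/4$.

Next, $\sigma_t(g_t+u)=\mathrm{sd}_t[f(g_t)+uf'(g_t)]+O(u^2)$. In a centered round $u_t$ has variance $\epsilon_t^2/12$, so
$$s_t^2+v_t\epsilon_t^2\le C\big(\mathbb E_t\sigma_t^2(x_t)+\epsilon_t^4\big).$$
By (F3),
$$\sum_{t\le N}(s_t^2+v_t\epsilon_t^2)\le N^{o(1)}(1+N^{1-4a}).\tag{8}$$
For $a\le1/4$ it follows that some $t\in[N/2,N]$ has $v_t\le N^{-2a+o(1)}$. With (7), this proves (c) in that range. From now on $a>1/4$, so $\epsilon_t^2=o(s_t)$ by (6).

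*Step 2: the effect of one round.* Let $H_t=-\mu_t''(g_t)$ and
$$w_t=\partial_1k_t(g_t,g_t)=\tfrac12(\sigma_t^2)'(g_t),\qquad q_t=\partial_1k_t(g_t,x_t).$$
The quantity $w_t$ measures how much a pull at $g_t$ reveals about the slope, so the learner is stalled when it is small. We drop the index $t$. By Cauchy–Schwarz,
$$|w|,|q|\le s\sqrt v,\qquad q=w+vu+O(\sqrt v\,u^2).\tag{9}$$

Let $\Delta=g_{t+1}-g$. Since $\mu_{t+1}'(g)=\xi\phi'(g)$, we have $|\Delta|\le C|q\xi|$. Expanding $\mu_{t+1}'(g+\Delta)=0$ gives, for some intermediate point $\tilde g$,
$$\Delta=\phi'(g)\xi/H+O\big((|q|+|\phi''(\tilde g)|)\,|q|\,\xi^2\big).\tag{10}$$
By regularity, $\mathrm{sd}_t[f'']=o(1)$ between $g$ and $g_{t+1}$. So the factor $|q|+|\phi''(\tilde g)|$ is both $o(s)$ and $O(\|\phi\|_{C^2})$.

The function $v_{t+1}(\cdot)$ has value $v-\phi'(g)^2$ and derivative $O(\sqrt v)$ at $g$, and its second derivative is bounded. Therefore
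$$v_{t+1}-v_t=d_t\xi+O\big((q^2+\sqrt v\,|q|\,\|\phi\|_{C^2})(1+\xi^2)\big),\tag{11}$$
where $d_t=O(\sqrt v\,|q|)$ does not depend on $\xi$.

We expand $\frac12(\sigma_{t+1}^2)'$ around $g$ in the same way.

- Its value is $w-q\,k_t(g,x_t)/(1+\sigma_t^2(x_t))=w-q(s^2+o(\Theta))$. Here we use that increments of $f$ within $\epsilon$ of $g$ have posterior standard deviation $O(\sqrt v\epsilon+\epsilon^2)=o(\sqrt\Theta)$.
- Its derivative is $v_{t+1}(g)+\mathrm{Cov}_{t+1}(f''(g),f(g))=v+o(\sqrt\Theta)$.
- Its second derivative is $3\,\mathrm{Cov}_{t+1}(f'',f')+\mathrm{Cov}_{t+1}(f''',f)$, which is $o(\sqrt v)+O(s+|\Delta|)$ between $g$ and $g_{t+1}$.

Combining these with (10) and $\Delta^2\le Cs\sqrt v|q|\xi^2$ yields
$$w_{t+1}=w+q\,(m\xi-s^2+\zeta),\qquad m=\frac vH+o(\sqrt\Theta),\qquad|\zeta|\le o(\Theta)(1+|\xi|)^3,\tag{12}$$
where $m$ does not depend on $\xi$ and its estimate is uniform in $u$.

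Fix a small $\eta>0$. Call a centered round *tame* if $\Theta\le\eta^2$ and $|m-v/H|\le\eta\sqrt\Theta$ for every possible $u$. This is determined by $\mathcal F_t$. Let $w^+$ be the expression for $w_{t+1}$ in (12), with $\zeta$ clipped at $\pm\eta\Theta(1+|\xi|)^3$. On our run, all late rounds are tame and have $w_{t+1}=w^+$.

For $0<p<2$ and $\rho>0$, let $W=\sqrt{w^2+\rho^2}$ and $G(w)=W^p$. The second-order Taylor remainder of $G$ for any increment $y$ is at most $CW^{p-3}|y|^3$. Hence, in a tame round with $|q-w|\le\rho$,
$$\mathbb E_\xi G(w^+)-G(w)=-s^2q\,G'(w)+\frac{v^2q^2}{2H^2}G''(w)+O\big(\eta\,\Theta\,W^{p-2}(w^2+q^2)\big),\tag{13}$$
with a constant that depends only on $M$. We use (13) with $p<1$ to show that stalls are long, and with $p>1$ to show that they end.

*Step 3: proof of (b).* Suppose that $\alpha>2(1-a)/3$. Since $\alpha\le1/2$, we can choose $\beta,\beta'$ and $p\in(0,1)$ with
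$$\tfrac32\alpha<\beta<1,\qquad\beta'<a+\alpha,\qquad p(\beta'-\beta)>1-2\alpha .$$
Take $\rho_t=t^{-\beta'}$. By (7) and (9), in all late rounds $|q-w|\le\rho_t$ for every $u$.

If $|w|\ge\rho/\eta$, the right side of (13) is at most
$$-\Big(ps^2+\frac{p(1-p)}{2M^2}v^2-C\eta\Theta\Big)G(w)\le-\Big(\frac{p\beta}t+c\,\Theta\Big)G(w).$$
The last inequality holds for small $\eta$ and large $t$, by (6) and $\beta<1$. If $|w|<\rho/\eta$, then $G(w)\le C\rho^p$, and the same bound holds after adding $C\Theta\rho^p$.

Let $F_t=t^{p\beta}(w_t^2+\rho_t^2)^{p/2}$. Start it at a deterministic large round, and set it to zero forever as soon as one of the late-round conditions above fails. Then
$$\mathbb E_tF_{t+1}\le F_t-c\,\Theta_tF_t+C\,\Theta_t\,t^{-p(\beta'-\beta)} .$$
The Robbins–Siegmund theorem [17] states that a.s., if the last terms are summable, then $F_t$ converges and $\sum\Theta_tF_t<\infty$. They are summable on our run, because (7) and (8) give $\sum_{t\le N}\Theta_t\le N^{1-2\alpha+o(1)}$. For a late enough start, $F_t$ is never set to zero. Hence $\sum\Theta_tF_t^{2/p}<\infty$, and so
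$$\sum_tt^{2\beta}v_t^2q_t^2<\infty.\tag{14}$$

Choose $\theta>0$ with $2\beta-2\theta>3\alpha$. By (7), there are arbitrarily large $t$ with $v_t^3\ge t^{-2\beta+2\theta}$. For such a $t$, let $n>t$ be the first round with $v_n\notin[v_t/2,2v_t]$. It exists because $v_n\to0$. By (14),
$$\sum_{t\le i<n}i^{2\theta}q_i^2\le Cv_t .$$

Sum (11) over $t\le i<n$. The remainders add up to $o(v_t)$, by Cauchy–Schwarz, (F2), and the fact that eventually $|\xi_i|\le\log i$. Also $\sum_{t\le i<n}d_i^2\le t^{-\theta}v_t^2$ for large $t$. By the exponential martingale inequality, the probability that some $n$ satisfies both this bound and $|\sum_{t\le i<n}d_i\xi_i|\ge v_t/4$ is at most $2e^{-t^\theta/32}$. This is summable in $t$. So for large $t$ we get $|v_n-v_t|<v_t/2$, a contradiction.

*Step 4: proof of (c).* Suppose that $\alpha<\alpha'<2(1-a)/3$, and note that $\alpha'<1/2<2a$. For $N$ a power of two, cut $[N,2N]$ into $\lceil\log^2N\rceil$ blocks of nearly equal length. Fix a small $\theta>0$. Given a block $B$ and a power of two $\bar v\in[N^{-\alpha'},1]$, call $(B,\bar v)$ a *plateau* if all rounds of $B$ are tame, have $w_{t+1}=w_t^+$, and satisfy
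$$\bar v\le v_t\le N^\theta\bar v,\qquad s_t\le N^\theta\bar v,\qquad\sum_{i\in B,\,i\le t}s_i^2\le N^\theta .$$

We first show that our run has plateaus for infinitely many $N$. Take a large $N$ with $v_{2N}(z)\ge N^{-(\alpha+\alpha')/2}$. The monotone sequence $v_t(z)$ changes by less than a factor two over some two consecutive blocks. By (7), on these blocks $\bar v\le v_t\le N^{o(1)}\bar v$ for an admissible $\bar v$. By (8), the first block contains a round $i$ with $s_i^2\le N^{-1+o(1)}\le\bar v^2$. For $t$ in the second block, (7) shows that every $x$ within $\epsilon_t$ of $g_t$ is within $N^{o(1)}\sqrt{\bar v}$ of $g_i$. So
$$\sigma_t(x)\le\sigma_i(x)\le s_i+\sqrt{v_i}\,|x-g_i|+C|x-g_i|^2\le N^{o(1)}\bar v .$$
Together with (8), this makes the second block a plateau.

We now bound the probability that a fixed pair $(B,\bar v)$ is a plateau. Use (13) with $p\in(1,2)$ and $\rho=2N^\theta\bar v\epsilon_N$. While the plateau conditions hold, (9) and $\epsilon_t=o(\sqrt{\bar v})$ give
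$$|q-w|\le\rho,\qquad W\le N^{2\theta}\bar v^{3/2},\qquad\mathbb E_tq^2\ge c\,(w^2+\bar v^2\epsilon_N^2)\ge cN^{-2\theta}W^2 .$$
Since $G''\ge p(p-1)W^{p-2}$, for small $\eta$ we get
$$\mathbb E_tG(w^+)-G(w)\ge(cv_t^2-Cs_t^2)W^{p-2}\,\mathbb E_tq^2\ge cN^{-2\theta}\bar v^2\rho^p-Cs_t^2G(w).$$

Sum over $B$, stopping when a plateau condition first fails. The negative terms add up to at most $N^{O(\theta)}\bar v^{3p/2}$. The expected final value of $G(w^+)$ obeys the same bound, since $\max_{t\in B}|\xi_t|$ has polylogarithmic moments. So the probability of a plateau is at most
$$N^{O(\theta)}\frac{\bar v^{3p/2}}{N\bar v^2(\bar v\epsilon_N)^p}\le N^{O(\theta)-1+ap+3\alpha'/2}.$$
The exponent is negative for $p$ close to one and $\theta$ small. There are $O(\log^3N)$ pairs for each $N$. By Borel–Cantelli there are a.s. finitely many plateaus, a contradiction. □

### 5.3 Global Convergence and Regret

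*Proof of Theorem 2.* By Lemma 2, the run is a.s. regular. Lemma 3(b) with $a=1$ gives $\alpha=0$, and then Lemma 3(a) gives $\limsup\log S_t/\log t=1$.

Suppose that $\mathcal N$ contains a nonzero function. It has a zero of some finite order $r\ge1$ at $z$, so $\sum_t|x_t-z|^{2r}<\infty$. Hölder's inequality gives $S_t\le Ct^{1-1/r}$, a contradiction. Hence $\mathcal N=\{0\}$, and Lemma 1(a) applies.

Finally, $\mathbb E\sum_tb_t\le\mathbb E\|f''\|_\infty\sum_t\epsilon_t^2/8\le C/L^2$. □

The linear growth of the grid cannot be replaced by any other power. This includes the quadratic growth used in [16].

**Theorem 3.** *If $\tau_t\asymp t^a$ with $a>0$ and $a\ne1$, Grid-Greedy fails.*

*Proof.* For $a>1$, Lemma 3(b) would give $\alpha<0$ on a regular run, which is impossible. So a.s. the run is not regular, and $\mathcal N\neq\{0\}$.

For $a<1$, the run is a.s. regular by Lemma 2. By Lemma 3(a) and (c), eventually $|x_t-z|\le t^{-c}$. So $\sin^r(\cdot-z)\in\mathcal N$ for large $r$.

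In both cases Lemma 1(b) applies. □

The last argument shows that no policy can converge to $x^*$ at a polynomial rate with probability one. Fast rates become available if a small probability of failure is allowed.

**Theorem 4.** *For every $L>0$ and $\delta\in(0,1)$ there is $t_0$ with the following property. For $a\in[1/4,1)$, run Grid-Greedy with $\tau_t=\lceil L\min\{t,\,t_0^{1-a}t^a\}\rceil$. With probability at least $1-\delta$, $x_t\to x^*$ and*
$$\limsup_{T\to\infty}\frac{\log R_T}{\log T}=\frac{1+2a}3 .$$
*For $a>1/2$, the expected total bonus is at most $C/(L^2(2a-1))$.*

*Proof.* By Lemma 2, $x_t$ converges to a critical point $z$ of $f$ with
$$f(z)=\max\mu_\infty\ge\max f-\|f-\mu_\infty\|_\infty .$$
The first $t_0$ rounds are those of Theorem 2. By Jensen's inequality and the $L^1$ convergence of the martingale in that theorem,
$$\mathbb E\|f-\mu_\infty\|_\infty\le2\,\mathbb E\|f-\mu_{t_0}\|_\infty\to0\qquad\text{as }t_0\to\infty .$$
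By (F1), the gap between the two largest critical values of $f$ is a.s. positive. So for large $t_0$, $z=x^*$ with probability at least $1-\delta$.

On this event $1+R_T\asymp S_{T+1}$. Lemma 3 gives $\alpha=2(1-a)/3\le2a$, and hence $\limsup\log S_T/\log T=1-\alpha=(1+2a)/3$. The bound on the bonus follows by summing $\epsilon_t^2$. □

The choice $a=1/4$ gives $R_T\le T^{1/2+o(1)}$. For these kernels, that is the exponent that [16] claimed for the algorithm with no exploration term.

### 5.4 Higher Dimensions

On the torus $\mathcal D^d$, Definition 2, Lemma 1, Theorem 1 and (F3) carry over unchanged. The distinction between the two kernel classes persists there if we only ask that the bonus tend to zero. This weaker statement has a short proof.

**Theorem 5.** *Consider a quasi-analytic kernel on $\mathcal D^d$. Run Grid-Greedy on randomly translated grids with $\tau_t$ points per axis, where $\tau_t\to\infty$ and $\tau_t=t^{o(1)}$. Then a.s. $b_t\to0$, and the algorithm is no-regret.*

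*Proof.* The bonus vanishes because $\mu_t$ converges uniformly and the mesh tends to zero. Suppose that $\psi\ne0$ has $Q_\infty(\psi)\le1$. Then $\sigma_t\ge|\psi|$ for all $t$ by (2).

By compactness there is $r$ such that, near each point, some directional derivative of $\psi$ of order at most $r$ is bounded away from zero. A function of one variable whose $j$-th derivative is bounded away from zero, $j\ge1$, is smaller than $\eta$ in modulus on a set of measure $O(\eta^{1/j})$ [5]. So $\{|\psi|\le\eta\}$ has measure $O(\eta^{1/r})$.

Given $\mathcal F_t$, the pull $x_t$ has density at most $\tau_t^d$ with respect to the uniform distribution. Hence $\mathbb E_t\sigma_t^2(x_t)\ge c\,\tau_t^{-2dr}=t^{-o(1)}$, which contradicts (F3). Thus $\mathcal N=\{0\}$, and Lemma 1(a) applies. □

## 6 CONCLUSIONS AND FUTURE WORKS

Whether a GP bandit needs global exploration depends on the kernel. With a local kernel, every bounded bonus fails. With a quasi-analytic kernel on the circle, maximizing the posterior mean on a linearly growing grid finds the global maximum almost surely, at an arbitrarily small total bonus.

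The results are asymptotic and assume exact inference under the true prior. Analytic continuation is ill-conditioned, and our proof gives no explicit bound on $t_0$, so we make no claim about practical horizons.

The main open problem is whether a finite total bonus suffices in dimension two or more, where the stall points might all lie in the zero set of one analytic function. It is also open whether, for a known horizon, a vanishing total bonus is compatible with regret $T^{1/2+o(1)}$ for these priors.
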